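# A Short Proof of the Convergence Rates of Neural Network Estimators of Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2004) stated four mean square rates for conditional quantile estimators built from networks with one hidden layer, covering independent, β-mixing and α-mixing observations. We derive all four from one telescoping inequality. The proof is self-contained and uses no coupling, Bernstein inequality, union bound or integration of deviation bounds. It also improves two of the rates. One constant in the original parameter set has to be enlarged, as we show by an example.

**Keywords:** Conditional quantiles, exponential weights, mixing processes, neural networks.

**AMS Subject Classification:** 62G20.

## § 1. Introduction

Neural network estimators of conditional quantiles were shown to be consistent by White (1992). Zhang (2004, Theorem 4.1) gave their rates of convergence, following the work of Barron (1993, 1994) on regression. That proof applies Craig's inequality twice in the independent case. For β-mixing it repeats the argument with block inequalities from Zhang (1998), and for α-mixing the details are omitted.

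Other treatments of dependent data use tools of the same kind. Steinwart and Christmann (2009) rely on the Bernstein inequality of Modha and Masry (1996). Brock and Nagler (2026) combine coupling, peeling and concentration. Dedecker, Kroll, Merlevède and Wendler (2026) deduce maximal inequalities from the Bernstein inequality of Merlevède, Peligrad and Rio (2009).

Our method comes from online learning, which Agarwal and Duchi (2013) analysed for mixing data. The closest work is Abélès, Clerico and Neu (2024). Building on Lugosi and Neu (2023), they bound generalization errors by running exponential weights (Littlestone and Warmuth (1994)) along arithmetic progressions, a device of Weinberger and Ordentlich (2002). They assume an almost sure bound on conditional expectations and obtain estimates of square root type. We combine their scheme with the exponential moment condition familiar from the theory of fast rates (van Erven et al. (2015)). The observation we add is that each step then costs at most a sum of covariances, which can be read off from the definition of either mixing coefficient.

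Section 2 fixes the setting and explains the one correction to it. Section 3 bounds the risk under all the dependence conditions at once. Section 4 derives the rates.

## § 2. Notations and Assumptions

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathbb R^d\times\mathbb R$. With $\mathcal B=\sigma(Z_s,s\le0)$ and $\mathcal C=\sigma(Z_s,s\ge k)$, put

$$\alpha(k)=\sup_{A\in\mathcal B,\,A'\in\mathcal C}|\mathsf P(A\cap A')-\mathsf P(A)\mathsf P(A')|,\qquad \beta(k)=\mathsf E\sup_{A'\in\mathcal C}|\mathsf P(A'|\mathcal B)-\mathsf P(A')|.$$

There are four cases, each with an effective sample size $a_n$. The constants $\rho,\beta_0,\alpha_0$ are positive, and $n\ge3$.

| Case | Dependence | $a_n$ |
|---|---|---|
| i) | i.i.d. | $n$ |
| ii) | $\beta(k)=O(e^{-\rho k})$ | $n/\log n$ |
| iii) | $\beta(k)=O(k^{-\beta_0})$ | $n^{\beta_0/(2+\beta_0)}$ |
| iv) | $\alpha(k)=O(\exp(-\rho k^{\alpha_0}))$ | $n^{2\alpha_0/(1+2\alpha_0)}(\log n)^{-1/\alpha_0}$ |

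Write $\mu$ for the law of $X_0$ and $F_x$ for the distribution function of $Y_0$ given $X_0=x$. Fix $\xi\in(0,1)$. The conditional quantile $\theta_0$ satisfies $F_x(\theta_0(x))=\xi$, and the error of a function $g$ is

$$r(g)=\int(g-\theta_0)^2\,\mathrm d\mu .$$

Let clip be the projection of $\mathbb R$ onto $[-b/2,b/2]$. The class $G_m$ consists of the functions

$$g(x)=\mathrm{clip}\Big(c_0+\sum_{k=1}^m c_k\,\phi(\mathbf a_k\cdot x+b_k)\Big),\qquad |c_0|\le B,\quad \sum_{k=1}^m|c_k|\le C,\quad |\mathbf a_k|_1,\,|b_k|\le\tau_m .$$

For $z=(x,y)$ let $L(z,g)=\xi(y-g(x))_++(1-\xi)(g(x)-y)_+$. The estimator $\widehat\theta_n$ is a measurable minimizer of $\sum_{t=1}^nL(Z_t,g)$ over $G_m$. We use the following hypotheses.

**H1:** $|Y_t|\le b/2$.

**H2:** $X_t\in[-1,1]^d$.

**H3:** There are $\gamma\in(0,b]$ and $k_1,k_2>0$ such that, for $\mu$-almost every $x$, $F_x$ has a density lying between $k_1$ and $k_2$ on $\{y\in[-b/2,b/2]:|y-\theta_0(x)|\le\gamma\}$.

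**H4:** $\theta_0(x)=\int e^{i\omega\cdot x}\widetilde f(\omega)\,\mathrm d\omega$ for an integrable $\widetilde f$ with $\Gamma:=\int|\omega|_1|\widetilde f(\omega)|\,\mathrm d\omega\le C$.

**H5:** $\phi:\mathbb R\to[-1,1]$ is $v_0$-Lipschitz, and $|\phi(z)-\mathrm{sgn}(z)|\le v_2|z|^{-v_3}$ for $z\ne0$, where $v_2,v_3>0$.

These are the hypotheses of Zhang (2004), except that our H3 is weaker: it follows by applying the original H3 to $\theta=\mathrm{clip}(\theta_0+u)$ with small constants $u$. That paper sets $\tau_m=r_0m^{r_1}$ without specifying the constants. We allow any $r_0>0$ and $r_1\ge(1+v_3)/(2v_3)$.

Define $A_m=\inf_{g\in G_m}r(g)$. Let $N(\delta)$ be the least size of a $\delta$-net in $G_m$ for the uniform norm on $[-1,1]^d$. Implied constants never depend on $n$, $m$, $\delta$ or the integer $p$ used below.

**A correction.** Zhang (2004) takes $B=b/2$ and quotes $A_m=O(1/m)$ from Barron (1994). If only $\Gamma\le C$ is known, this bound can fail, and so can consistency (Remark 4.1). In Section 4 we therefore require

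$$B+C\ge b/2+2\Gamma. \tag{1}$$

One may keep $B=b/2$ and choose $C\ge2\Gamma$, or keep any $C\ge\Gamma$ and choose $B=b/2+C$. Thus (1) restricts only the tuning constants, and excludes no process or quantile function. Section 3 holds for all $B,C>0$.

## § 3. Fundamental Theorems

The first theorem applies to every stationary process.

**Theorem 3.1** Assume H1, H2, H3 and H5. For every $\delta>0$ and every integer $p\ge1$, with $N=N(\delta)$,

$$\mathsf E\,r(\widehat\theta_n)=O\Big(A_m+\delta+\frac{p\log N}{n}+\min\{\beta(p),N\alpha(p)\}\Big).$$

A choice of $p$ turns it into the resolvability bounds of Zhang (2004, Theorems 3.1–3.3), which we write with the entropy of $G_m$.

**Theorem 3.2** Assume H1, H2, H3 and H5, and in case iv) let $m=O(n^{\alpha_0/(1+2\alpha_0)})$. In each of the four cases, for every $\delta>0$,

$$\mathsf E\,r(\widehat\theta_n)=O\Big(A_m+\delta+\frac{1+\log N(\delta)}{a_n}\Big).$$

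The proofs rest on three lemmas. Dependence enters only in the first.

**Lemma 3.1** Let $V_1,\dots,V_N$ be measurable functions with $|V_j(Z_0)|\le1$ almost surely and $\mathsf E\,e^{V_j(Z_0)}\le1$. For every integer $p\ge1$,

$$\mathsf E\max_{j\le N}\sum_{t=1}^nV_j(Z_t)\le p\log N+e\,n\min\{\beta(p),N\alpha(p)\}.$$

**Proof** Set $S_{j,t}=0$ for $t\le0$ and $S_{j,t}=S_{j,t-p}+V_j(Z_t)$ for $t\ge1$. Put $W_t=\sum_je^{S_{j,t}}$, so that $W_t=N$ for $t\le0$. Telescoping twice gives, for every $j$,

$$\sum_{t=1}^nV_j(Z_t)=\sum_{t=n-p+1}^nS_{j,t}\le\sum_{t=n-p+1}^n\log W_t=p\log N+\sum_{t=1}^n\log\frac{W_t}{W_{t-p}}. \tag{2}$$

Fix $t\ge1$. We have $W_t/W_{t-p}=\sum_jw_jh_j$, where $h_j=e^{V_j(Z_t)}\in[0,e]$ and $w_j=e^{S_{j,t-p}}/W_{t-p}$. The weights $w_j$ sum to one and are measurable with respect to $\mathcal B=\sigma(Z_s,s\le t-p)$. Put $D_j(u)=\mathsf P(h_j>u|\mathcal B)-\mathsf P(h_j>u)$. From $\log x\le x-1$, $\mathsf Eh_j\le1$ and $h_j=\int_0^e1_{\{h_j>u\}}\mathrm du$ we get

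$$\mathsf E\log\frac{W_t}{W_{t-p}}\le\mathsf E\sum_jw_j(h_j-\mathsf Eh_j)=\int_0^e\mathsf E\sum_jw_jD_j(u)\,\mathrm du .$$

The integrand is at most $\mathsf E\max_jD_j(u)\le\beta(p)$. It is also at most $N\alpha(p)$, because with $A=\{D_j(u)>0\}\in\mathcal B$,

$$\mathsf E\,w_jD_j(u)\le\mathsf E\,1_AD_j(u)=\mathsf P(A\cap\{h_j>u\})-\mathsf P(A)\mathsf P(h_j>u)\le\alpha(p).$$

Now take the maximum over $j$ in (2), and then expectations. #

The second lemma is a standard property of the quantile loss; see Knight (1998) for the identity used and Steinwart and Christmann (2011) for bounds of this type. Write $U_g(z)=L(z,g)-L(z,\theta_0)$. Note that $|\theta_0|\le b/2$ holds $\mu$-almost everywhere by H1.

**Lemma 3.2** Assume H1 and H3. For all functions $g,g'$ we have $|U_g(z)-U_{g'}(z)|\le|g(x)-g'(x)|$, and in particular $|U_g(z)|\le|g(x)-\theta_0(x)|$. There are constants $\kappa_1,\kappa_2>0$ such that every measurable $g$ with $|g|\le b/2$ satisfies

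$$\kappa_1r(g)\le\mathsf E\,U_g(Z_0)\le\kappa_2r(g).$$

**Proof** Integrating the derivative of the loss gives

$$U_g(x,y)=\int_{\theta_0(x)}^{g(x)}(1_{\{y\le v\}}-\xi)\,\mathrm dv,\qquad \mathsf E(U_g(Z_0)|X_0=x)=\int_{\theta_0(x)}^{g(x)}(F_x(v)-\xi)\,\mathrm dv .$$

The first formula proves the Lipschitz bound. For $v\in[-b/2,b/2]$ with $v\ne\theta_0(x)$,

$$2\kappa_1:=\frac{k_1\gamma}{b}\le\frac{F_x(v)-\xi}{v-\theta_0(x)}\le\max\Big\{k_2,\frac1\gamma\Big\}=:2\kappa_2 .$$

If $|v-\theta_0(x)|\le\gamma$, this follows from H3. Otherwise $\gamma<|v-\theta_0(x)|\le b$, and $k_1\gamma\le|F_x(v)-\xi|\le1$ by monotonicity. Insert these bounds in the second formula and integrate over $x$. #

**Lemma 3.3** Under H5, $\log N(1/n)=O(m\log(mn))$.

**Proof** If two admissible parameter vectors differ by at most $\eta$ in each coordinate, their networks differ by at most $(1+m+Cv_0(d+1))\eta$ on $[-1,1]^d$. Choose $\eta$ to make this equal to $1/n$. The parameters lie in a cube of dimension $m(d+2)+1$ and side $R=2\max\{B,C,\tau_m\}$. Cover it by $\lceil R/\eta\rceil^{m(d+2)+1}$ cubes of side $\eta$, and select an admissible point from each cube that contains one. #

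**Proof of Theorem 3.1** Let $\lambda=\frac12\min\{\kappa_1,1/b\}$. For $g\in G_m$ define

$$V_g=\lambda^2r(g)-\lambda U_g .$$

Almost surely $|\lambda U_g|\le1/2$ and $|V_g|\le1$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, Lemma 3.2 gives

$$\mathsf E\,e^{-\lambda U_g(Z_0)}\le1-\lambda\kappa_1r(g)+\lambda^2r(g)\le1-\lambda^2r(g)\le e^{-\lambda^2r(g)} .$$

Hence $\mathsf E\,e^{V_g(Z_0)}\le1$, and Lemma 3.1 applies to the functions $V_g$ with $g$ in a $\delta$-net of size $N$. Replacing $\widehat\theta_n$ by a nearest point of the net changes $V_{\widehat\theta_n}$ by at most $(2b\lambda^2+\lambda)\delta\le2\lambda\delta$. Therefore

$$\lambda^2\,\mathsf E\,r(\widehat\theta_n)-\lambda\,\mathsf E\,\frac1n\sum_{t=1}^nU_{\widehat\theta_n}(Z_t)\le2\lambda\delta+\frac{p\log N}{n}+e\min\{\beta(p),N\alpha(p)\}.$$

By the definition of $\widehat\theta_n$, the second expectation is at most $\inf_{g\in G_m}\mathsf E\,U_g(Z_0)\le\kappa_2A_m$. #

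**Proof of Theorem 3.2** Since $a_n\le n$ and $N(\cdot)$ is nonincreasing, we may assume $\delta\ge1/n$. By Theorem 3.1 it suffices to find $p=O(n/a_n)$ with $\min\{\beta(p),N\alpha(p)\}=O(1/a_n)$.

i) Take $p=1$. Then $\beta(p)=0$.

ii) Take $p=\lceil\rho^{-1}\log n\rceil$. Then $\beta(p)=O(1/n)$.

iii) Take $p=\lceil n^{1/(2+\beta_0)}\rceil$. Then $\beta(p)=O(1/a_n)$.

iv) Take $p=\lceil(\rho^{-1}\log(nN))^{1/\alpha_0}\rceil$. Then $N\alpha(p)=O(1/n)$. By Lemma 3.3 and the restriction on $m$,

$$p=O\big((m\log n)^{1/\alpha_0}\big)=O\big(n^{1/(1+2\alpha_0)}(\log n)^{1/\alpha_0}\big)=O(n/a_n).\qquad\#$$

## § 4. Rates of Convergence

We now obtain Theorem 4.1 of Zhang (2004), with the number of hidden units made explicit.

**Theorem 4.1** Assume H1–H5 and (1), and take $m\asymp(a_n/\log n)^{1/2}$. In the four cases, $\mathsf E\,r(\widehat\theta_n)$ is respectively

i) $O\big((\log n/n)^{1/2}\big)$,

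ii) $O\big(n^{-1/2}\log n\big)$,

iii) $O\big((n^{-\beta_0/(2+\beta_0)}\log n)^{1/2}\big)$,

iv) $O\big((n^{-2\alpha_0/(1+2\alpha_0)}(\log n)^{1+1/\alpha_0})^{1/2}\big)$.

The remaining ingredient is the approximation bound of Barron (1993, 1994), which rests on Maurey's sampling argument. We include a proof in order to check the constraints on the parameters.

**Lemma 4.1** Under H1, H2, H4, H5 and (1), $A_m=O(1/m)$.

**Proof** We may assume $\Gamma>0$ and $m\ge2$. Write $\widetilde f=|\widetilde f|e^{i\psi}$, $\mathbf a=\omega/|\omega|_1$ and $h_\omega(z)=\cos(|\omega|_1z+\psi(\omega))$. Then $\theta_0(x)=\int h_\omega(\mathbf a\cdot x)|\widetilde f(\omega)|\,\mathrm d\omega$. For $|z|\le1$,

$$h_\omega(z)=\frac{h_\omega(1)+h_\omega(-1)}2+\frac12\int_{-1}^1h_\omega'(t)\,\mathrm{sgn}(z-t)\,\mathrm dt .$$

Let $\omega$ have density $|\omega|_1|\widetilde f(\omega)|/\Gamma$, let $T$ be independent of $\omega$ and uniform on $[-1,1]$, and put $s=-\sin(|\omega|_1T+\psi(\omega))$. It follows that, for a constant $c$,

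$$\theta_0(x)=c+\Gamma\,\mathsf E[s\,\mathrm{sgn}(\mathbf a\cdot x-T)],\qquad x\in[-1,1]^d .$$

Evaluating at a point where $|\theta_0|\le b/2$ shows that $|c|\le b/2+\Gamma$. By (1) we can write $c=c_0+c'$ with $|c_0|\le B$ and $|c'|\le C-\Gamma$. Take independent copies $(s_k,\mathbf a_k,T_k)$ of $(s,\mathbf a,T)$ and set

$$u(x)=c_0+c'\phi(\tau_m)+\frac{\Gamma}{m-1}\sum_{k=1}^{m-1}s_k\,\phi\big(\tau_m(\mathbf a_k\cdot x-T_k)\big).$$

Then $\mathrm{clip}(u)\in G_m$ and $\mathsf{Var}\,u(x)\le\Gamma^2/(m-1)$.

For $|z|\ge m^{-1/2}$, and in particular for $z=1$, H5 gives $|\phi(\tau_mz)-\mathrm{sgn}(z)|\le v_2r_0^{-v_3}m^{-1/2}$. Also $\mathsf P(|\mathbf a\cdot x-T|<m^{-1/2})\le m^{-1/2}$. Hence

$$|\mathsf Eu(x)-\theta_0(x)|\le C(2+v_2r_0^{-v_3})\,m^{-1/2}.$$

Clipping does not increase $r$. Adding the variance and the squared bias therefore gives $A_m\le\mathsf E\,r(u)=O(1/m)$. #

**Proof of Theorem 4.1** In case iv) the chosen $m$ satisfies the restriction in Theorem 3.2. That theorem with $\delta=1/n$, together with Lemmas 3.3 and 4.1, gives

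$$\mathsf E\,r(\widehat\theta_n)=O\Big(\frac1m+\frac{m\log n}{a_n}\Big)=O\Big(\Big(\frac{\log n}{a_n}\Big)^{1/2}\Big).$$

Substitute the four values of $a_n$. #

A different choice of $m$ improves the last two rates.

**Corollary 4.1** Assume H1–H5 and (1). Put $\varepsilon_n=(\log n/n)^{\beta_0/(1+2\beta_0)}$ in case iii), and $\varepsilon_n=\big(n^{-\alpha_0}(\log n)^{1+\alpha_0}\big)^{1/(1+2\alpha_0)}$ in case iv). If $m\asymp1/\varepsilon_n$, then $\mathsf E\,r(\widehat\theta_n)=O(\varepsilon_n)$.

**Proof** Use Theorem 3.1 with $\delta=1/n$, and Lemmas 3.3 and 4.1. In case iii), $p=\lceil m^{1/\beta_0}\rceil$ gives $O(1/m+m^{1+1/\beta_0}n^{-1}\log n)$. In case iv), $p=\lceil(\rho^{-1}\log(nN))^{1/\alpha_0}\rceil$ gives $O(1/m+(m\log n)^{1+1/\alpha_0}/n)$. Each term is $O(\varepsilon_n)$. #

We do not claim that these rates are optimal. The final remark concerns the correction in Section 2 and is not used in the proofs.

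**Remark 4.1** Condition (1) cannot simply be dropped. Take $d=3$, $\xi=1/2$, $\phi=\tanh$, $B=b/2=0.7$ and $C=2.05$. Let $\pi_R$ be the uniform law on the Euclidean sphere of radius $R$ about the origin, with $\pi_0$ the point mass. Define

$$\mu=\tfrac13(\pi_0+\pi_{0.99}+\pi_1),\qquad \theta_0(x)=\tfrac13e^{-\epsilon|x|_2^2}\sum_{j=1}^3(1-\cos2x_j).$$

On the unit ball $0\le\theta_0\le2/3$. Given $X=x$, let $Y$ be uniform on $[-0.7,\theta_0(x))$ or on $[\theta_0(x),0.7]$, each with probability $1/2$. Off the support of $\mu$ the conditional law may be chosen freely. The function $\widetilde f$ is a combination of Gaussian densities of covariance $2\epsilon I$, with weight $1$ at the origin and weight $-1/6$ at each $\pm2e_j$. So $\Gamma\le2+O(\sqrt\epsilon)$, and H1–H5 hold for small $\epsilon>0$.

Consider the signed measure $\sigma=200\pi_1-198\pi_{0.99}-\pi_0$. The one-dimensional projections of $\pi_R$ are uniform on $[-R,R]$. Thus, for a Euclidean unit vector $v$ and a continuous function $h$,

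$$\int h(v\cdot x)\,\mathrm d\sigma=100\int_{0.99}^1\big(h(z)+h(-z)-h(0)\big)\,\mathrm dz .$$

If $h$ is monotone and $|h|\le1$, the integrand lies in $[-1,1]$. Every admissible network $u$, before clipping, therefore has $\int u\,\mathrm d\sigma\le B+C=2.75$. On the other hand, $\int\theta_0\,\mathrm d\sigma>2.79$ for small $\epsilon$, because $2(1-\cos1.98)>2.79$. Since $|\sigma|\le600\mu$, we get $\int|u-\theta_0|\,\mathrm d\mu\ge0.04/600$.

On the unit ball $|u-\theta_0|\le3.5$, and $|\mathrm{clip}(u)-\theta_0|\ge1/30$ wherever clipping changes $u$. Hence $|u-\theta_0|\le105\,|\mathrm{clip}(u)-\theta_0|$ there. It follows that $\inf_mA_m>0$, so no estimator with values in these classes $G_m$ is consistent.
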